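\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PRC}{\operatorname{PRC}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ol}{\overline}

\title{Probability of Root Cause: How Many Response Types\\ Can an Identifying Assumption Allow?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of root cause (PRC) is identifiable when binary variables in a known order respond to their predecessors independently and monotonically.
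We keep independence and ask how many response types a replacement for monotonicity could allow, over all assumptions that list the permitted types of each variable.
Suppose that every variable is permitted to be constant or to copy any earlier one.
We prove that identifying the PRC of single causes then leaves a variable with $n$ predecessors at most $M(n)$ types, where $M(n)$ is the Dedekind number, and that only the monotone types attain this bound.
If such an assumption allows $M(n)^{1+\delta}$ types, with $\delta>0$ fixed and $n\to\infty$, it admits two populations that agree in every experiment but give the same cause a PRC of $o(1)$ and of $1-o(1)$.
Much more is possible when the $p$ causes are known not to affect one another.
The largest number of outcome types compatible with identifying the PRC of every candidate set is then $2^{(1/3+o(1))2^p}$, whereas monotonicity allows $2^{\Theta(2^p/\sqrt p)}$.
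For single candidates and any known graph among monotone causes, we determine the maximum exactly.

\medskip\noindent\textbf{Keywords:} Causal attribution; Dedekind number; Identifiability; Monotonicity; Probability of root cause; Response type
\end{abstract}

\section{Introduction}

Whether an event is the root cause of a failure depends on how one particular patient or machine would have responded to many different interventions.
Data show only one of these responses, so root cause attribution needs assumptions about the ways in which individuals can respond.
The usual assumption is monotonicity, under which no cause prevents anything for anyone.
It is severe: of the $2^{2^p}$ ways in which a binary outcome can respond to $p$ binary causes, it keeps $2^{\Theta(2^p/\sqrt p)}$.
One would like to know whether identification really requires discarding so much.
Three bodies of work bear on this question.

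The first proves that monotonicity is sufficient.
\citet{pearl1999} and \citet{tian2000} used it to identify probabilities of causation for one cause, and \citet{lu2023} treated several causes that affect one another.
\citet{lu2026} defined root causes at the individual level and introduced the probability of root cause (PRC).
They identified it, for every candidate set and all evidence, under monotonicity, no confounding and cross-world independence.
They also named the strength of these assumptions as a limitation.

The second derives bounds when monotonicity is dropped or changed.
\citet{hashimoto2026} study a range of monotonicity assumptions for discrete variables.
\citet{zhou2026} obtain sharp bounds on posterior attribution given a complete record, under any specified restriction on responses.
These methods evaluate a restriction once it has been chosen. They do not say what the best choice could achieve.

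The third, and the closest to ours, studies restrictions on response types in general.
For instrumental variables, see \citet{heckman2018} and \citet{goff2024a,goff2024b}; the last of these enumerates identifying restrictions for small supports by computer.
For an unconfounded treatment, \citet{koch2026} show that an expectation is identified exactly when its integrand is additive in the potential outcomes on the permitted types.
They also bound the number of types when the whole joint law of the potential outcomes is identified. In our setting their bound is $2^p+1$.
It does not apply to the PRC, which monotonicity identifies with doubly exponentially many types.
We know of no earlier nontrivial bound on the size of a restriction that identifies the PRC or posterior causal effects.

This paper gives such bounds, with matching constructions, for binary variables with a known order and independent response types.
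Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:restrictions} defines the assumptions to be compared.
Section~\ref{sec:limits} contains the results.
Among assumptions that let every variable be constant or copy any earlier one, monotonicity is the unique largest that identifies the PRC (Theorem~\ref{thm:exact}).
Any much larger assumption of this kind leaves an almost vacuous range for the PRC in the worst case (Theorem~\ref{thm:robust}).
Knowledge of the graph among the causes changes the answer.
For monotone causes and single candidates we find the exact maximum for every graph (Theorem~\ref{thm:graph}).
For causes that do not affect one another and arbitrary candidate sets, the maximum is the cube root of the number of all types, to first order in the exponent (Theorem~\ref{thm:third}).
Section~\ref{sec:examples} gives numerical examples and Section~\ref{sec:discussion} discusses limitations.
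The proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:notation}

Let $X=(X_1,\dots,X_p)$ be binary causes in a topological order, and let $X_{p+1}=Y$ be a binary outcome.
Write $\ol X_i=(X_1,\dots,X_{i-1})$ and $Q_n=\{0,1\}^n$.
On $Q_n$, $\preceq$ is the coordinatewise order, $|u|$ is the number of ones in $u$, $e_j$ is the $j$th unit vector, and $\mathbf 0$ and $\mathbf 1$ are the least and greatest points.
An antichain is a set of pairwise incomparable points.
We write $\I\{\cdot\}$ for an indicator.

The \emph{response type} of $X_i$ for an individual is the function $f_i:Q_{i-1}\to\{0,1\}$ that lists its potential outcomes, $f_i(u)=(X_i)_{\ol X_i=u}$.
All other potential outcomes follow by recursive substitution.
We maintain the no-confounding and cross-world independence assumptions of \citet{lu2026} throughout, in the following form.

\begin{assumption}[Independent Types]\label{ass:ind}
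The types $f_1,\dots,f_{p+1}$ are mutually independent.
\end{assumption}

A \emph{population} is thus a list of laws $\mu_1,\dots,\mu_{p+1}$ for the types.
Its \emph{margins} are the numbers $m_i(u)=\mu_i\{f_i(u)=1\}$.
They determine the law of $(X,Y)$, both without intervention and in every experiment that sets some of the causes.
A population is \emph{positive} if $\Pr(X=x)>0$ for all $x$.
In that case $m_i(u)=\Pr(X_i=1\mid\ol X_i=u)$, so the observed law and the margins determine each other.

We recall the definitions of \citet{lu2026}.
For a nonempty $\Kc\subseteq\{1,\dots,p\}$, let $\Jc=\{j<\max\Kc:j\notin\Kc\}$.
The set $X_\Kc$ is a \emph{root cause} (RC) of $Y$ for an individual if $Y_{x_\Kc}$ varies with $x_\Kc$ and $Y_{(X_\Kc)_{x_\Jc}}$ does not vary with $x_\Jc$.
For evidence $E=e$, where $E$ is a possibly empty subvector of $(X,Y)$,
\[
\PRC(X_\Kc\Rightarrow Y\mid E=e)=\Pr(X_\Kc\text{ is an RC of }Y\mid E=e).
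\]
The second condition, called the root condition, holds automatically if $f_k$ is constant for every $k\in\Kc$.
For a single candidate,
\begin{equation}\label{eq:single}
X_k\text{ is an RC of }Y\iff Y_{X_k=0}\ne Y_{X_k=1}\text{ and }f_k\text{ is constant}.
\end{equation}

A type is \emph{monotone} if $f(u)\le f(v)$ whenever $u\preceq v$.
The number of monotone types on $Q_n$ is the Dedekind number $M(n)$, which is also the number of antichains in $Q_n$.
Put $W_n=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$.
Then $M(n)\ge2^{W_n}$, and $\log_2M(n)=(1+o(1))W_n$ \citep{kleitman1969}.

\section{Assumptions at the Individual Level: Concepts and Size}\label{sec:restrictions}

\subsection{Restrictions on response types}

\begin{definition}[Restriction]
A restriction is a list $\Fc=(\Fc_1,\dots,\Fc_{p+1})$ of nonempty sets of types, one for each variable, in which $\Fc_1,\dots,\Fc_p$ each contain both constant types.
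A population obeys $\Fc$ if each $\mu_i$ is supported on $\Fc_i$.
We also write $\Fc_Y$ for $\Fc_{p+1}$.
\end{definition}

The constants let each cause be present or absent for reasons of its own.
Restrictions express the assumptions on the law of a type that survive both passing to subpopulations and pooling.
Indeed, if such an assumption allows a law, it allows the point masses in its support, and it allows every mixture of allowed point masses.
We measure the generality of a restriction by the numbers $|\Fc_i|$.
The resulting model has dimension $\sum_i(|\Fc_i|-1)$.

\begin{definition}[Identification]
A restriction identifies $\PRC(X_\Kc\Rightarrow Y\mid E=e)$ if this quantity agrees in any two positive populations that obey the restriction, have the same margins, and have $\Pr(E=e)>0$.
It identifies the PRC of $X_\Kc$ if this holds for all evidence.
\end{definition}

The PRC was designed for settings in which only the order of the variables is known.
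An assumption for such settings should at least allow a fault to be passed on from any variable to any later one.

\begin{definition}[Admitting Chains]
A restriction admits chains if, for every $i\le p+1$, the set $\Fc_i$ contains both constants and the copies $u\mapsto u_j$ for all $j<i$.
\end{definition}

This prescribes only $i+1$ of the $2^{2^{i-1}}$ possible types of $X_i$.
Monotonicity admits chains, and by the identification theorem of \citet{lu2026} it identifies the PRC of every candidate set.

\subsection{From identification to counting}

Let $F$ be a set of types on $Q_n$.
For $u\in Q_n$, define $z_u:F\to\mathbb R$ by $z_u(f)=f(u)$, and put $z_S=\prod_{u\in S}z_u$ for $S\subseteq Q_n$.
Let
\[
\Vc(F)=\operatorname{span}\bigl(\{1\}\cup\{z_u:u\in Q_n\}\bigr).
\]
The expectation of a member of $\Vc(F)$ is determined by the margins.
Let $\Vc^d(F)$ be the span of the $z_S$ with $|S|\le d$.
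Since $z_u^2=z_u$, it contains every product of $d$ members of $\Vc(F)$.
We omit $F$ when it is clear.

\begin{property}\label{ppt:basic}\
\begin{enumerate}
\item[(a)] Suppose that $\EE g(f_1,\dots,f_{p+1})$ agrees in any two positive populations that obey $\Fc$ and have the same margins.
Fix $i$, and fix $f_j\in\Fc_j$ for all $j\ne i$.
Then $g$, as a function of $f_i$, belongs to $\Vc(\Fc_i)$.
\item[(b)] Let $\mathcal B$ be a collection of nonempty subsets of $Q_n$ such that $z_B\in\Vc^{|B|-1}(F)$ for every $B\in\mathcal B$.
Then the $z_S$ for which $S$ contains no member of $\mathcal B$ span all real functions on $F$.
In particular, $|F|$ is at most the number of such sets $S$.
\end{enumerate}
\end{property}

See Appendix~\ref{app:basic} for the proof.
Part (a) is the additivity criterion of \citet[Theorem 2]{koch2026}, applied to one variable at a time.
Part (b) is the usual reduction to standard monomials; see \citet{moran2016} and, for partial orders, \citet{dickenstein2012}.
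Our approach is to combine them.
Identified probabilities of root cause yield polynomial relations among the potential outcomes, and these relations limit the number of types.

\section{Limits of Identifiability of Probability of Root Cause}\label{sec:limits}

\subsection{Only the causal order is known}

The first result needs identification only for single candidates and without evidence.

\begin{theorem}\label{thm:exact}
Suppose that $\Fc$ admits chains and identifies $\PRC(X_k\Rightarrow Y)$ for $k=1,\dots,p$.
Then
\[
|\Fc_i|\le M(i-1)\qquad(i=1,\dots,p+1).
\]
For each $i$, equality holds if and only if $\Fc_i$ is the set of all monotone types.
\end{theorem}

The proof is in Appendix~\ref{app:exact}.
In particular, no type can be added to the monotone ones.
The theorem also excludes every exchange: as long as chains are admitted, one cannot give up some monotone types in return for an equal or larger number of non-monotone ones.
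Nor can one gain types for one variable by giving up types for another.
The same conclusion holds for the posterior total causal effects $\EE(Y_{X_k=1}-Y_{X_k=0}\mid Y=1)$ of \citet{lu2023}, as noted at the end of the proof.

One might still hope for a much larger restriction under which the PRC is always confined to a short interval.
There is none.

\begin{theorem}\label{thm:robust}
There are absolute constants $c$ and $n_0$ with the following property.
Suppose that $\Fc$ admits chains and that, for some $i$ with $n=i-1\ge n_0$,
\[
|\Fc_i|\ge M(n)^{1+c\,n^{-1/8}\log n}.
\]
Then there are $k<i$ and two positive populations that obey $\Fc$ and have the same margins, such that $\PRC(X_k\Rightarrow Y)$ is less than $n^{-1/8}$ in one and greater than $1-n^{-1/8}$ in the other.
\end{theorem}

The proof is in Appendix~\ref{app:robust}.
Thus the worst-case width of the identified range can be zero with $M(n)$ types, but must be $1-o(1)$ with $M(n)^{1+\delta}$ types for any fixed $\delta>0$.
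Since the two populations have the same margins, experiments cannot separate them either.

\subsection{The graph among the causes is known}

Let $G$ be a directed graph on the causes that respects their order.
Define a graph $\Gamma_G$ on $Q_p$ by joining $u\prec v$ when every member of $D=\{j:u_j<v_j\}$ except the first has a parent in $D$.
These are the pairs of configurations that can result from switching one cause when the causes respond monotonically along $G$.

\begin{theorem}\label{thm:graph}
For $i\le p$, let $\Fc_i$ consist of the monotone types that depend only on the parents of $X_i$ in $G$.
Then $\Fc$ identifies the PRC of every single cause if and only if $z_uz_v\in\Vc(\Fc_Y)$ for every edge $uv$ of $\Gamma_G$.
The largest possible size of such an $\Fc_Y$ is exactly the number of independent sets of $\Gamma_G$.
\end{theorem}

The proof is in Appendix~\ref{app:graph}.
If $G$ is complete, the maximum is $M(p)$.
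It is also attained by the indicators of antichains, which explains why the equality statement of Theorem~\ref{thm:exact} needs a hypothesis on $\Fc_i$ itself.
If every cause has at most $d$ descendants in $G$, then each residue class of $|u|$ modulo $d+2$ is independent in $\Gamma_G$.
The maximum is then at least $2^{2^p/(d+2)}$, which far exceeds $M(p)$ when $d=o(\sqrt p)$.
If $G$ has no arrows, then $\Gamma_G$ is the cube graph, and the maximum is $(2\sqrt{\mathrm e}+o(1))\,2^{2^p/2}$ by \citet{korshunov1983}.

A distinctive feature of the PRC is that it ranks sets of causes as well as single ones.
With no arrows among the causes, this lowers the constant in the exponent from $1/2$ to $1/3$.

\begin{theorem}\label{thm:third}\
\begin{enumerate}
\item[(a)] If a restriction identifies the PRC of every set of one or two causes, then, as $p\to\infty$,
\[
\log_2|\Fc_Y|\le\Bigl\{\frac13+O\Bigl(\frac{\log^{5/2}p}{\sqrt p}\Bigr)\Bigr\}2^p,
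\]
with an absolute implied constant.
\item[(b)] Suppose that $\Fc_1,\dots,\Fc_p$ contain only the constants, so that the causes do not affect one another.
There is an $\Fc_Y$ with $\log_2|\Fc_Y|\ge2^p/3$ for which $\Fc$ identifies the PRC of every nonempty set of causes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:third}.
Pairs of causes thus account for the whole loss in the leading term, and larger sets cost nothing further.

The restriction in (b) is explicit.
Choose $r$ so that $S=\{u:|u|\equiv r\pmod 3\}$ is as large as possible, and let $L$ and $U$ be the other two residue classes.
Rank the points of $L$ in any fixed order, and likewise those of $U$.
Define a partial order $\sqsubseteq$ by placing all of $L$ below $S$ and all of $U$ above $S$, with no comparisons inside $S$.
Put
\begin{equation}\label{eq:construction}
\Fc_Y=\{f: f(u)\le f(v)\text{ whenever }u\sqsubseteq v\}.
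\end{equation}
The subcube of points that agree with $x$ outside $\Kc$ has a least point $x^-$ and a greatest point $x^+$ for $\sqsubseteq$.
The identification formulas are
\begin{equation}\label{eq:formula}
\begin{aligned}
\PRC(X_\Kc\Rightarrow Y\mid X=x,Y=1)&=1-\frac{\Pr(Y=1\mid X=x^-)}{\Pr(Y=1\mid X=x)},\\
\PRC(X_\Kc\Rightarrow Y\mid X=x,Y=0)&=1-\frac{\Pr(Y=0\mid X=x^+)}{\Pr(Y=0\mid X=x)}.
\end{aligned}
\end{equation}
Taking every third layer is a classical construction for extremal problems on the cube, and the density $1/3$ behind (a) is due to \citet{johnson2010}.
The new step in (a) is an algebraic argument that turns identification into the exclusion of one of their configurations.

\section{Numerical Examples}\label{sec:examples}

\subsection{Two causes and a seventh response type}

Let $p=2$, so that monotonicity allows six types for $Y$.
Assume instead that
\[
\max\{f(00),f(11)\}\le\min\{f(01),f(10)\}.
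\]
Here either cause can be harmful alone, but the two counteract each other.
This allows seven types, including exclusive or.
On each edge of the square, $z_uz_v$ equals $z_u$ or $z_v$.
Hence, by Theorem~\ref{thm:graph}, the PRC of each single cause is identified if $X_1$ does not affect $X_2$.

Now let $X_1$ be a fair coin.
Let $X_2$ copy $X_1$ with probability $0.9$ and take each constant type with probability $0.05$.
In population A, the type of $Y$ is $x_1\oplus x_2$ or the constant $1$, each with probability $1/2$.
In population B, it is $x_1\vee x_2$ or $1-x_1x_2$, each with probability $1/2$.
Both populations obey the assumption and give the risks $(0.5,1,1,0.5)$ at $(00,01,10,11)$.
When $X_2$ is constant, $X_1$ is an RC with probability $1/2$ in both.
When $X_2$ is a copy, $X_1$ is never an RC in A and always an RC in B.
So $\PRC(X_1\Rightarrow Y)$ is $0.05$ in A and $0.95$ in B.

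\subsection{Sizes of identifying restrictions}

Table~\ref{tab:sizes} compares the restrictions when the causes do not affect one another.
The first two rows use known values of the Dedekind numbers and of the numbers of independent sets in the cube, with the lower bound $2^{2^{p-1}}$ for the latter at $p=7,8$.
The family \eqref{eq:construction} has $2^{|S|}+2^p-|S|$ members.
It is smaller than the monotone family for small $p$, but has overtaken it by $p=7$.

\begin{table}[ht]
\centering
\caption{Numbers of permitted outcome types with no arrows among the causes.}\label{tab:sizes}
\begin{tabular}{lccccc}
\hline
 & $p=2$ & $p=3$ & $p=5$ & $p=7$ & $p=8$\\ \hline
Monotonicity & 6 & 20 & 7581 & $2.4\times10^{12}$ & $5.6\times10^{22}$\\
Maximum for single causes & 7 & 35 & 254475 & $>1.8\times10^{19}$ & $>3.4\times10^{38}$\\
Family \eqref{eq:construction}, for all sets & 6 & 13 & 2069 & $8.8\times10^{12}$ & $7.7\times10^{25}$\\ \hline
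\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

For binary variables with independent types, the monotonicity assumption of \citet{lu2026} is the unique largest identifying restriction that admits chains.
Far larger restrictions exist when the causes do not affect one another.
The severity of monotonicity is therefore a consequence of allowing each cause to act through the others.

The scope of these conclusions is limited in three ways.
First, the number of types measures generality and not plausibility.
The large families constructed here are alternatives to monotonicity and do not contain all monotone types.
Second, we do not cover assumptions on the proportions of types, such as independence between potential outcomes at different inputs.
Third, Theorem~\ref{thm:robust} is asymptotic and concerns the worst case.
Its populations have nearly deterministic links among the causes, and a particular observed law may still give useful bounds.

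We have not determined the largest restriction for candidate sets under a general graph $G$.
We also do not know whether exceeding the threshold of Theorem~\ref{thm:third} forces an almost vacuous range, as in Theorem~\ref{thm:robust}.
Variables with more than two values are a further direction.

\appendix

\section{Proof of Property~\ref{ppt:basic}}\label{app:basic}

To \emph{smooth} a population by $t\in(0,1)$ is to replace $\mu_j$, for each $j\le p$, by $(1-t)\mu_j+t\nu_j$, where $\nu_j$ is uniform on the two constants.
The result is positive, and it obeys $\Fc$ if the original does.
Smoothing two populations by the same $t$ preserves equality of margins.
Every expectation tends to its original value as $t\to0$.

(a) Suppose that $g\notin\Vc(\Fc_i)$.
Then some function on $\Fc_i$ is orthogonal to $\Vc(\Fc_i)$ but not to $g$.
Its positive and negative parts have equal mass, because $1\in\Vc$.
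After normalization they are two laws on $\Fc_i$ with equal margins and different means of $g$.
Complete each to a population by point masses at the fixed $f_j$, and smooth both by a small $t$.
This contradicts the hypothesis.

(b) Every function on $F$ is a multilinear polynomial in the $z_u$, so the $z_S$ span.
If $S\supseteq B\in\mathcal B$, then $z_S=z_Bz_{S\setminus B}\in\Vc^{|S|-1}$.
By induction on $|S|$, every $z_S$ is a linear combination of monomials whose index sets contain no member of $\mathcal B$.
The space of all functions on $F$ has dimension $|F|$. \qed

\medskip
If $\Fc$ identifies $\PRC(X_\Kc\Rightarrow Y\mid E=e)$, then (a) applies to $g=\I\{X_\Kc\text{ is an RC},\,E=e\}$, since the margins determine $\Pr(E=e)$.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The case $i=1$ is trivial. Fix $i\ge2$, and put $n=i-1$ and $\Vc=\Vc(\Fc_i)$.

\paragraph{The bound.}
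Let $u\prec v$ in $Q_n$, and let $k$ be the first coordinate at which they differ.
Fix the types of the other variables as follows.
\begin{itemize}
\item For $j<i$ with $u_j=v_j$, the variable $X_j$ is the constant $u_j$.
\item $X_k$ is the constant $1$, and every other $X_j$ with $j<i$ and $u_j<v_j$ copies $X_k$.
\item Every variable after $X_i$, including $Y$ if $i\le p$, copies $X_i$.
\end{itemize}
These types are permitted because $\Fc$ admits chains.
Setting $X_k=0$ gives $\ol X_i=u$, and setting $X_k=1$ gives $\ol X_i=v$.
By \eqref{eq:single},
\begin{equation}\label{eq:probe}
\I\{X_k\text{ is an RC of }Y\}=\I\{f_i(u)\ne f_i(v)\}=z_u+z_v-2z_uz_v.
\end{equation}
Property~\ref{ppt:basic}(a) now gives
\begin{equation}\label{eq:comparable}
z_uz_v\in\Vc\quad\text{whenever $u$ and $v$ are comparable}.
\end{equation}
By Property~\ref{ppt:basic}(b), the $z_S$ with $S$ an antichain span the functions on $\Fc_i$.
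Hence $|\Fc_i|\le M(n)$.

\paragraph{Equality.}
The monotone types attain the bound.
Conversely, suppose that $|\Fc_i|=M(n)$.
Then the antichain monomials form a basis.
In particular, the products $z_tz_w$ over unordered incomparable pairs $\{t,w\}$ are linearly independent modulo $\Vc$.

Fix $u\prec v$ and write $z_uz_v=a+\sum_wa_wz_w$.
For any $t\in Q_n$, equation \eqref{eq:comparable} gives
\begin{equation}\label{eq:modV}
z_tz_uz_v\equiv\sum_{w\text{ incomparable to }t}a_w\,z_tz_w\pmod{\Vc}.
\end{equation}
Let $w\notin\{u,v\}$ satisfy $a_w\ne0$.
We claim that $w$ is comparable to every $t$ that is comparable to $u$.
Otherwise $z_tz_w$ has a nonzero coefficient in \eqref{eq:modV}.
If $t\in\{u,v\}$, this is impossible because the left side is $z_uz_v\in\Vc$.
If $t\notin\{u,v\}$, the left side is $z_v$ times the member $z_tz_u$ of $\Vc$.
Modulo $\Vc$, it is therefore a combination of incomparable pairs containing $v$.
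Since $\{t,w\}$ does not contain $v$, this is again impossible, and the claim follows.

Taking $t=u$ shows that $w\prec u$ or $w\succ u$.
If $\mathbf 0\ne w\prec u$, choose $j$ with $w_j<u_j$.
Then $t=e_j$ is comparable to $u$ but not to $w$, contrary to the claim.
If $u\prec w\ne\mathbf 1$, choose $j$ with $u_j<w_j$, and $t=\mathbf 1-e_j$ gives the same contradiction.
Hence $w\in\{\mathbf 0,\mathbf 1\}$.

List the distinct members of $\{\mathbf 0,u,v,\mathbf 1\}$ as $w_1\prec\dots\prec w_r$.
We have shown that
\[
f(u)f(v)-f(u)=\ell\{f(w_1),\dots,f(w_r)\}\qquad(f\in\Fc_i)
\]
for an affine function $\ell$ on $\mathbb R^r$.
The left side vanishes for constants and copies.
On $w_1,\dots,w_r$ these types realize all $r+1$ patterns $(0,\dots,0,1,\dots,1)$, which affinely span $\mathbb R^r$.
So $\ell=0$, and $f(u)\le f(v)$ for every $f\in\Fc_i$.
As $u\prec v$ was arbitrary, every member of $\Fc_i$ is monotone.
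By cardinality, $\Fc_i$ is the whole monotone family. \qed

\medskip
For the types used in \eqref{eq:probe} we also have $(Y_{X_k=1}-Y_{X_k=0})\I\{Y=1\}=z_v-z_uz_v$.
So identification of the posterior total causal effects given $Y=1$ also implies \eqref{eq:comparable}, and the rest of the proof is unchanged.

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Put $W=W_n$ and $\eta=n^{-1/8}$, and take $n$ sufficiently large.
Call $S\subseteq Q_n$ \emph{sparse} if it contains at most $2^{n+1}/\eta$ pairs $u\prec v$.
We first count sparse sets by the container algorithm of \citet{kleitman1982}.
\citet{balogh2016} use this method for antichains and related families.

\begin{lemma}\label{lem:sparse}
The number of sparse sets is at most $2^{\{1+O(\eta\log n)\}W}$.
\end{lemma}

\begin{proof}
Call distinct comparable points neighbours, and let $A_0=\{u:|u|\ge n/3\}$.
Suppose that every point of $A\subseteq A_0$ has at most $d$ neighbours in $A$, and let $j\in\{1,2\}$.
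Let $Z$ count the points of $A$ on a uniformly random maximal chain, so that $|A|\le W\,\EE Z$.
The chain contains at least $Z-j$ pairs $u\prec v$ from $A$ with $|v|-|u|\ge j$.
For such a pair, the probability that $u$ is on the chain, given that $v$ is, equals
$\binom{|v|}{|u|}^{-1}\le\binom{\lceil n/3\rceil}{j}^{-1}$.
Therefore
\[
\EE Z-j\le d\binom{\lceil n/3\rceil}{j}^{-1}\EE Z .
\]
Taking $j=2$ and then $j=1$ gives
\begin{equation}\label{eq:degree}
d\le n^{3/2}\ \Longrightarrow\ |A|\le3W,\qquad
d\le n^{7/8}\ \Longrightarrow\ |A|\le(1+4\eta)W .
\end{equation}

Let $S$ be sparse.
Let $S'$ consist of the points of $S\cap A_0$ with at most $n^{3/4}$ neighbours in $S$.
Hoeffding's inequality and a count of degrees give
\[
|S\setminus S'|\le2^n\exp(-n/18)+2^{n+2}n^{-5/8}=O(\eta W).
\]
Start with $A=A_0$ and $B=\emptyset$.
While some point of $A$ has more than $n^{7/8}$ neighbours in $A$, select a point $v\in A$ with the most neighbours in $A$, breaking ties by a fixed order.
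If $v\notin S'$, delete $v$ from $A$.
If $v\in S'$, add $v$ and its neighbours in $A\cap S'$ to $B$, and delete $v$ and all its neighbours from $A$.

At termination $B\subseteq S'\subseteq A\cup B$, and $|A|\le(1+4\eta)W$ by \eqref{eq:degree}.
A selected point lies in $S'$ exactly when it lies in the final $B$.
So the final $B$ determines the whole run, and hence the final $A$.

A step with $v\in S'$ adds at most $1+n^{3/4}$ points to $B$.
It deletes more than $n^{7/8}$ points from $A$, and by \eqref{eq:degree} it deletes more than $n^{3/2}$ while $|A|>3W$.
Thus
\[
|B|\le(1+n^{3/4})\bigl(2^nn^{-3/2}+3Wn^{-7/8}\bigr)=O(\eta W).
\]
The set $S$ is determined by $S\setminus S'$, by $B$ and by a subset of the final $A$.
Since $\sum_{j\le b}\binom{2^n}{j}\le(\mathrm e2^n/b)^b$, each of the first two has at most $2^{O(\eta W\log n)}$ possible values.
\end{proof}

A family $F$ \emph{shatters} $S$ if every function $S\to\{0,1\}$ is the restriction of a member of $F$.
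Every $F$ shatters at least $|F|$ sets \citep{pajor1985}; see also \citet[Theorem 2.6]{moran2016}.
Since $M(n)\ge2^W$, Lemma~\ref{lem:sparse} shows that, for $c$ large enough, $\Fc_i$ shatters a set $S$ that is not sparse.

Choose $F'\subseteq\Fc_i$ with exactly one member for each pattern on $S$.
Let $\EE$ and $\|\cdot\|$ denote the mean and the $L^2$ norm under the uniform law on $F'$.
Under this law the $z_u$, $u\in S$, are independent fair bits.
So the functions $\chi_{uv}=(-1)^{z_u+z_v}$, for $u\prec v$ in $S$, are orthonormal.
Let $P$ be the orthogonal projection onto $\Vc(F')$. Then
\[
\sum_{u\prec v\text{ in }S}\|P\chi_{uv}\|^2\le\dim\Vc(F')\le2^{n+1}.
\]
As $S$ is not sparse, some $\chi=\chi_{uv}$ has $\|P\chi\|^2<\eta$.
Put $\psi=\chi-P\chi$, so that $\EE(\psi\chi)=\|\psi\|^2>1-\eta$.

Let $\mu^+$ and $\mu^-$ be the laws proportional to the positive and negative parts of $\psi$.
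Since $\psi$ is orthogonal to $1$, both parts have mean $\EE|\psi|/2$.
Since $\psi$ is orthogonal to $z_w$ for every $w\in Q_n$, the two laws have the same margins.
Moreover,
\[
\mu^-\{f(u)\ne f(v)\}-\mu^+\{f(u)\ne f(v)\}
=\frac{\EE_{\mu^+}\chi-\EE_{\mu^-}\chi}{2}
=\frac{\EE(\psi\chi)}{\EE|\psi|}\ge\|\psi\|>1-\eta .
\]
Hence the first probability exceeds $1-\eta$ and the second is less than $\eta$.
Give $f_i$ the law $\mu^+$ or $\mu^-$, and give the other variables the types used in \eqref{eq:probe}.
The two probabilities are then the values of $\PRC(X_k\Rightarrow Y)$.
Smoothing by a small $t$ makes both populations positive and preserves the strict inequalities. \qed

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

\paragraph{Necessity.}
Let $u\prec v$ be an edge of $\Gamma_G$, with $D=\{j:u_j<v_j\}$ and $k=\min D$.
Let $X_k$ be constant, and let every other cause in $D$ copy a parent in $D$.
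For $j\notin D$, let $X_j$ be the constant $u_j$.
Then \eqref{eq:probe} holds with $i=p+1$, so $z_uz_v\in\Vc(\Fc_Y)$ by Property~\ref{ppt:basic}(a).

\paragraph{Sufficiency.}
For any individual, let $u$ and $v$ be the values of $X$ under $X_k=0$ and $X_k=1$.
They agree before coordinate $k$, and $u\prec v$ by monotonicity.
Every cause other than $X_k$ that changes has a parent that changes.
So $uv$ is an edge of $\Gamma_G$.
By \eqref{eq:single}, the indicator $\I\{X_k\text{ is an RC},X=x,Y=y\}$ equals
\[
\sum_{u\prec v}\I\{f_k\equiv x_k\}\;
\I\{f_{p+1}(u)\ne f_{p+1}(v),\,f_{p+1}(x)=y\}
\prod_{j\le p,\ j\ne k}\I\{f_j(\ol u_j)=u_j,\,f_j(\ol v_j)=v_j\}.
\]
Here the sum runs over the edges of $\Gamma_G$ that contain $x$ and whose first differing coordinate is $k$.

We check that each factor belongs to $\Vc$ for its own variable.
For a monotone type, $\I\{f_k\equiv1\}=z_{\mathbf 0}$ and $\I\{f_k\equiv0\}=1-z_{\mathbf 1}$.
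Each other factor is a function of two values $z_a,z_b$, and hence a combination of $1,z_a,z_b$ and $z_az_b$.
For a cause, $a\preceq b$ gives $z_az_b=z_a$.
For the outcome, $z_az_b\in\Vc(\Fc_Y)$ by hypothesis.
By Assumption~\ref{ass:ind}, the expectation of the sum is therefore determined by the margins.
Summing over the $(x,y)$ consistent with $E=e$ and dividing by $\Pr(E=e)$ identifies the PRC.

\paragraph{The maximum.}
Property~\ref{ppt:basic}(b), with $\mathcal B$ the edge set of $\Gamma_G$, gives the upper bound.
It is attained by taking $\Fc_Y$ to be the indicators of the independent sets, for then $z_uz_v=0$ on every edge. \qed

\section{Proof of Theorem~\ref{thm:third}}\label{app:third}

Let $C(x,\Kc)$ be the subcube of points that agree with $x$ outside $\Kc$.
Suppose that each $X_j$ has the constant type $x_j$ and that $Y$ has type $f$.
Then the root condition holds, and
\begin{equation}\label{eq:subcube}
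\I\{X_\Kc\text{ is an RC},\,Y=y\}=\I\{f(x)=y\}-\I\{f\equiv y\text{ on }C(x,\Kc)\}.
\end{equation}

\subsection*{Part (b)}

Every function that is $0$ on $L$ and $1$ on $U$ belongs to \eqref{eq:construction}.
Hence $\log_2|\Fc_Y|\ge|S|\ge2^p/3$.

The ends of a cube edge lie in different residue classes, so they are comparable under $\sqsubseteq$.
A subcube of dimension at least two contains three consecutive values of $|u|$, so it meets both $L$ and $U$.
Its lowest point in $L$ is then its least point, and its highest point in $U$ is its greatest point.
Thus $x^-$ and $x^+$ exist for every nonempty $\Kc$.

For $f\in\Fc_Y$, we have $f\equiv1$ on $C(x,\Kc)$ exactly when $f(x^-)=1$, and $f\equiv0$ there exactly when $f(x^+)=0$.
The type $f$ is independent of $X$, so taking expectations in \eqref{eq:subcube} gives \eqref{eq:formula}.
Other evidence is handled by averaging over $(x,y)$.

\subsection*{Part (a)}

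Addition in $Q_p$ is now modulo two, and an edge means an edge of the cube.
A \emph{tetrahedron} is a set
\[
\{s,\ s+e_i+e_j,\ s+e_i+e_k,\ s+e_j+e_k\}
\]
with $i,j,k$ distinct.
Each point lies in exactly one tetrahedron for each triple $\{i,j,k\}$.
Write $\Vc=\Vc(\Fc_Y)$.

\begin{lemma}\label{lem:algebra}
Under the hypothesis of (a), $z_B\in\Vc^{|B|-1}$ for every edge or tetrahedron $B$.
\end{lemma}

\begin{proof}
Write $[w]_y=\I\{f(w)=y\}$.
By \eqref{eq:subcube} and Property~\ref{ppt:basic}(a),
\begin{equation}\label{eq:const}
\prod_{w\in C}[w]_y\in\Vc\quad\text{for $y=0,1$ and every subcube $C$ of dimension one or two}.
\end{equation}
This proves the claim for edges.
It follows that every function of $(z_w,z_{w'})$ lies in $\Vc$ when $ww'$ is an edge.

Now let $B=\{s,t_{12},t_{13},t_{23}\}$, where $t_{ij}=s+e_i+e_j$; other triples of coordinates are treated in the same way.
Put $u_i=s+e_i$.
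For $a\in\{0,1\}^3$, let $\pi_a=[u_1]_{a_1}[u_2]_{a_2}[u_3]_{a_3}$.
Since $\sum_a\pi_a=1$, it suffices to show that $\pi_az_B\in\Vc^3$ for each $a$.

Any three points of $B$ can be matched to $u_1,u_2,u_3$ along edges.
If $s$ is omitted, use $u_1t_{12}$, $u_2t_{23}$ and $u_3t_{13}$.
If $t_{12}$ is omitted, use $u_1t_{13}$, $u_2t_{23}$ and $u_3s$.
The other two cases are symmetric.
Grouping the factors along a matching gives
\begin{equation}\label{eq:proper}
\pi_az_{B'}\in\Vc^3\quad\text{for every proper subset }B'\subset B.
\end{equation}

Two entries of $a$ are equal, say $a_1=a_2=y$.
The product $[s]_y[t_{12}]_y\,z_{t_{13}}z_{t_{23}}$ equals $z_B$ plus a combination of $z_{B'}$ over proper subsets $B'$.
By \eqref{eq:proper},
\[
\pi_az_B\equiv
\bigl([s]_y[u_1]_y[u_2]_y[t_{12}]_y\bigr)\cdot\bigl([u_3]_{a_3}z_{t_{13}}\bigr)\cdot z_{t_{23}}\pmod{\Vc^3}.
\]
The first factor lies in $\Vc$ by \eqref{eq:const}, because $\{s,u_1,u_2,t_{12}\}$ is a two-dimensional subcube.
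The second lies in $\Vc$ because $u_3t_{13}$ is an edge.
So the right side lies in $\Vc^3$.
\end{proof}

By Property~\ref{ppt:basic}(b), $|\Fc_Y|\le|\mathcal S|$, where $\mathcal S$ is the family of subsets of $Q_p$ that contain no edge and no tetrahedron.
\citet[Theorem 3]{johnson2010} show that such sets have density at most $1/3+o(1)$, and \citet{falgas2019} give a general way to pass from density bounds on the cube to counts.
We give a direct argument with an explicit error term.
The next lemma is a quantitative form of Johnson and Talbot's proof.

\begin{lemma}\label{lem:density}
Suppose that $A\subseteq Q_p$ contains a fraction $\alpha$ of the points, $\beta$ of the edges and $\gamma$ of the tetrahedra, where $p\ge3$. Then
\[
\alpha\le\tfrac13+\tfrac43\bigl(\beta+\gamma+p^{-1}\bigr).
\]
\end{lemma}

\begin{proof}
For $s\in Q_p$, form the graph on $\{1,\dots,p\}$ in which $i\ne j$ are joined when $s+e_i+e_j\in A$.
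Let it have $\rho_sp^2/2$ edges and $\tau_sp^3/6$ triangles.
The inequality $\tau_s\ge\rho_s(2\rho_s-1)$ of \citet{goodman1959} implies $\rho_s\le1/2+\tau_s$.
Also $2^{-p}\sum_{s\in A}\tau_s\le\gamma$.

Let $\phi(v)$ be the fraction of the $p$ cube neighbours of $v$ that lie in $A$.
Counting walks of length two with both ends in $A$ gives
\[
2^{-p}\sum_v\phi(v)^2=\frac\alpha p+2^{-p}\sum_{s\in A}\rho_s\le\frac1p+\frac\alpha2+\gamma .
\]
On the other hand, $\phi^2\ge\phi-1/4$ gives
\[
2^{-p}\sum_v\phi(v)^2\ge2^{-p}\sum_{v\notin A}\Bigl\{\phi(v)-\frac14\Bigr\}=\alpha-\beta-\frac{1-\alpha}4 .
\]
The two inequalities together prove the lemma.
\end{proof}

To count $\mathcal S$ we reveal a random sample of coordinates, which makes the remaining ones nearly independent in small groups.
This idea is due to \citet{montanari2008} and \citet{raghavendra2012}.
Entropy $H$ and mutual information $I$ are measured in bits, and $p$ is sufficiently large.

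Let $\xi=(\xi_v)_{v\in Q_p}$ be the indicator of a uniformly random member of $\mathcal S$. Put
\[
\epsilon=\frac{\ln p}{p},\qquad N=\bigl\lceil\sqrt p\,\ln^{3/2}p\bigr\rceil,\qquad\theta=\frac1N+\frac1p,\qquad\lambda=\log_2(\mathrm ep).
\]
Let $T_1,T_2,\dots$ be independent random subsets of $Q_p$, independent of $\xi$, each of which includes every point independently with probability $\epsilon$.
Let $\Gc_t$ record $T_1,\dots,T_t$ and the values of $\xi$ on their union.
The numbers $h_t=2^{-p}\sum_vH(\xi_v\mid\Gc_t)$ are nonincreasing and lie in $[0,1]$.
So we can fix $t<N$ with $h_t-h_{t+1}\le1/N$.

\paragraph{Near independence.}
Fix $v$.
The set $T_{t+1}$ misses all neighbours of $v$ with probability $(1-\epsilon)^p\le1/p$.
The pairs $\{i,j\}$ with $v+e_i+e_j\in T_{t+1}$ form a binomial random graph with edge probability $\epsilon$.
By Janson's inequality \citep[Chapter 2]{janson2000}, this graph is triangle-free with probability at most
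$\exp\{-\binom p3\epsilon^3+p^4\epsilon^5\}\le1/p$.

In what follows, $B$ ranges either over edges or over tetrahedra.
In both cases we have shown that, with probability at least $1-1/p$, some $B\ni v$ has $B\setminus\{v\}\subseteq T_{t+1}$.
On this event choose one such $B$ uniformly.
By symmetry of the coordinates it is uniform among all $B\ni v$, and it is independent of $(\xi,\Gc_t)$.
Conditioning reduces entropy, so
\[
H(\xi_v\mid\Gc_{t+1})\le\operatorname*{avg}_{B\ni v}H(\xi_v\mid\Gc_t,\xi_{B\setminus\{v\}})+\frac1p .
\]
Averaging over $v$ gives
\begin{equation}\label{eq:info}
\operatorname*{avg}_{B}\ \operatorname*{avg}_{v\in B}\ I(\xi_v;\xi_{B\setminus\{v\}}\mid\Gc_t)\le\theta .
\end{equation}

Let $q_v=\Pr(\xi_v=1\mid\Gc_t)$.
Given $\Gc_t$, let $D_B$ be the Kullback--Leibler divergence of the law of $\xi_B$ from the product of its marginals.
By the chain rule, $\EE D_B\le\sum_{v\in B}I(\xi_v;\xi_{B\setminus\{v\}}\mid\Gc_t)$.
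The vector $\xi_B$ is never all ones, so
\[
D_B\ge-\log_2\Bigl(1-\prod_{v\in B}q_v\Bigr)\ge\prod_{v\in B}q_v .
\]
With \eqref{eq:info}, this yields
\begin{equation}\label{eq:product}
\operatorname*{avg}_B\ \EE\prod_{v\in B}q_v\le4\theta .
\end{equation}

\paragraph{The count.}
Given $\Gc_t$, form a random set $A$ by including each $v$ independently with probability $\min(1,\lambda q_v)$.
By \eqref{eq:product}, its edge and tetrahedron fractions both have expectation at most $4\lambda^4\theta$.
Taking expectations in Lemma~\ref{lem:density} gives
\[
2^{-p}\sum_v\EE\min(1,\lambda q_v)\le\tfrac13+O(\lambda^4\theta).
\]
The entropy of a bit with mean $q$ is at most $\min\{1,q\log_2(\mathrm e/q)\}$.
This is at most $\min(1,\lambda q)$ if $q\ge1/p$, and at most $\lambda/p$ otherwise.
Hence $h_t\le1/3+O(\lambda^4\theta)$.
Finally,
\[
\log_2|\mathcal S|=H(\xi\mid T_1,\dots,T_t)\le\EE|T_1\cup\dots\cup T_t|+H(\xi\mid\Gc_t)\le2^p(N\epsilon+h_t).
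\]
Both $N\epsilon$ and $\lambda^4\theta$ are $O(p^{-1/2}\log^{5/2}p)$, which proves (a). \qed

\end{document}
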